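# Leader allocation for selfish UAVs: six candidate switch counts for pairs and sharp small-tolerance asymptotics for larger formations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unmanned aerial vehicles (UAVs) that take turns leading a formation stay together only if none of them can save more than a given tolerance by leaving early. For pairs with costly switching, Richert and Cortés find the optimal number $N^*$ of turns by a binary search that solves up to $4\lceil\log_2N^*\rceil$ programs. We improve this result in two directions, for targets off the line of flight. For pairs, we show that six programs suffice. They are selected by two monotone scalar searches and two explicit recursions. For any fixed number of UAVs, we determine the leading term, including its constant, of the optimal fuel loss as the tolerances vanish and the switching cost vanishes faster. This second result assumes a nondegenerate geometry and demands in the interior of the core of an associated game. The formula involves the first zero of a solution of Airy's equation, and a rotation constant that is explicit for pairs and bounded within a factor of two in general. We also obtain the leading term of $N^*$ when the switching cost is at most of the order of the tolerance to the power $3/2$.

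*Key words:* formation flight, selfish agents, leader switching, polling systems, core, Airy equation

## 1 Introduction

A UAV saves fuel by flying behind another one, while the leader saves nothing. Selfish UAVs must therefore rotate the lead, and the rotation must keep every member interested in the rest of the flight. Frequent switches achieve this, but each switch burns fuel. This paper asks how many switches an optimal allocation uses and how much fuel is lost to the need for incentives.

*Literature review.* The model and the closest results are due to Richert and Cortés [2013]. They consider two identical UAVs and find the optimal value under free switching. Under costly switching, they give a convex program for each number $N$ of turns and locate the best $N$ by solving at most $4\lceil\log_2N^*\rceil$ of these programs (their Theorems 5.1, 5.3, 5.4 and Corollary 5.5). They leave larger formations open, and we know of no later improvement of these results. Related work on platoons treats stable redistribution of savings [Sun and Yin, 2019], fair online sharing of the lead [Yedidsion et al., 2021], and resequencing under a single owner [Chen and Hall, 2026]. Splitting an unenforced exchange into maximal safe installments appears in Sandholm and Lesser [1995]. Martin and Schlag [2020] use shrinking installments for agents who ignore small gains.

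Read backward, our problem resembles a fluid polling system, and we borrow three ideas from that field. These are the dominance of exhaustive service [Levy et al., 1990], square-root bounds on switching frequencies [Perkins and Kumar, 1989, Lan and Olsen, 2006], and averaging over fast cycles [Coffman et al., 1995]. The inverse square-root passage time and the Airy equation that appear below are familiar from passage near a fold [Pomeau and Manneville, 1980, Krupa and Szmolyan, 2001]. The only result we use without proof is the description of the core of a convex game by Shapley [1971].

*Statement of contributions.* Throughout, the UAVs may have different fuel rates, and their targets lie off the line of flight. Our first result is exact. For pairs with costly switching, Theorem 4.3 confines an optimal $N$ to a list of at most six values, computed without solving any of the programs. The logarithmic bound of Richert and Cortés thus becomes a constant. The same list serves all demands that exceed the extra cost of one maneuver.

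Our second result, Theorem 5.5, is asymptotic and covers any fixed number of UAVs. Let $\epsilon$ be the total tolerance of the UAVs that fly the last part of the route, and let $\sigma$ be their total cost per switch. Assume a nondegenerate geometry and demands in the interior of the core. As all tolerances and $\sigma/\epsilon$ tend to zero, the optimal loss is asymptotic to
$$
\frac{\mu^2\sigma^2}{4\epsilon^2}+\frac{\mu\sigma}{\sqrt\epsilon}\,\Theta(\alpha),\qquad \alpha=\frac{\mu\sigma}{2\epsilon^{3/2}} .
$$
Here $\Theta$ is a universal function. The constant $\mu$ is explicit for pairs and is bounded within a factor of two in general. If $\alpha$ stays bounded, then also $N^*\sim\mu\Theta(\alpha)/\sqrt\epsilon$. Richert and Cortés give no such estimates, even for pairs.

*Organization.* Section 2 sets up the model and Section 3 derives properties of cooperative schedules. Section 4 treats pairs and Section 5 treats formations of any size. Section 6 lists what remains open, and the Appendix proves two auxiliary results.

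## 2 Problem setup

We extend the model of Richert and Cortés [2013] to $n\ge2$ UAVs. We write $(x)_+=\max\{x,0\}$.

### 2.1 Formations and schedules

The UAVs meet at the origin and fly in the direction of a unit vector $u$. The target $\bar x^m$ of UAV $m$ is not on the line $\mathbb Ru$. Hence $f_m(D)=\|Du-\bar x^m\|$ is smooth, with $f_m''>0$ and $|f_m'|<1$.

A *schedule* consists of $N\ge1$ *legs* of lengths $\ell_k\ge0$, separated by *switches* of length $s\ge0$. Each leg has one leader, and consecutive legs have different leaders. Leg $k$ ends at $D_k$, switch $k$ occupies $[D_k,D_k+s]$, and the formation ends at $L=D_N$. UAV $m$ is *present* up to an exit point $L_m\le L$, which is not before the end of any leg it leads. It then flies straight to its target.

Per unit distance, UAV $m$ burns $1$ when leading or alone, $\gamma_m\in[0,1)$ when following, and $\Gamma_m>1$ when present during a switch. For $n=2$ we keep the conventions of Richert and Cortés: UAV 1 leads first and both UAVs exit at $L$.

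### 2.2 Gains and slacks

We measure the fuel of UAV $m$ in units of $1-\gamma_m$ and set
$$
\rho_m(D)=-\frac{\gamma_m+f_m'(D)}{1-\gamma_m},\qquad g_m=\frac{\Gamma_m-\gamma_m}{1-\gamma_m},\qquad g=\min_mg_m .
$$
Then $\rho_m'<0$, $\rho_m<1<g_m$, and $\rho_m$ has a negative limit at $+\infty$. The *load* $c_m(D)$ equals $0$ when $m$ follows, $1$ when it leads, and $g_m$ during a switch.

If $m$ breaks away at $D\le L_m$, it saves $\int_0^D(\rho_m-c_m)$ relative to flying alone. Given tolerances $\epsilon_m\ge0$, define its *gain* and its *slack* by
$$
V_m=\int_0^{L_m}(\rho_m-c_m),\qquad y_m(D)=\epsilon_m+\int_D^{L_m}(\rho_m-c_m). \tag{1}
$$
A schedule is *cooperative* if $y_m\ge0$ on $[0,L_m]$ for every $m$. This says that no UAV gains more than its tolerance by leaving early. Note that
$$
y_m'=c_m-\rho_m,\qquad y_m(0)=\epsilon_m+V_m,\qquad y_m(L_m)=\epsilon_m. \tag{2}
$$
In particular, slack increases while a UAV leads or switches.

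In constructions we may place a switch between two legs with the same leader. Replacing that switch by leading lowers all loads, so it gives a valid schedule with fewer legs and no smaller slacks or gains.

### 2.3 Problem statement

Given demands $v_m\ge-\epsilon_m$ for $m<n$, the problem is
$$
V_n^*=\max\{V_n:\ \text{the schedule is cooperative and }V_m\ge v_m\text{ for }m<n\}. \tag{3}
$$
For two identical UAVs this is problem (2) of Richert and Cortés, with $C^i=f_1(0)-(1-\gamma)v_1$ and cooperation as in their constraints (6c)–(6d). They require $N\ge2$, which is automatic if $v_1>0$.

Let
$$
P(D)=\sum_m(\rho_m(D))_+-1 .
$$
We assume throughout that $\rho_m(0)>0$ for all $m$ and that $P(0)>0$. That is, following is initially useful to everyone and the formation initially produces a surplus. Then $P$ has a unique zero $L^*>0$. For $B\subseteq\{1,\dots,n\}$ put
$$
G(B)=\int_0^\infty\Big(\sum_{m\in B}(\rho_m)_+-1\Big)_+ ,\qquad G=G(\{1,\dots,n\})=\int_0^{L^*}P .
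$$
The *loss* of a schedule is $\Lambda=G-\sum_mV_m$.

## 3 Structure of cooperative schedules

This section first accounts for the loss of an arbitrary schedule. It then gives a normal form for optimal schedules of pairs.

### 3.1 Properties of the loss

Let $\theta(D)$ be the sum of $\rho_m-c_m$ over the UAVs present at $D$, so that $\theta=0$ beyond $L$. Almost everywhere on $[0,L]$,
$$
P-\theta\ \ge\sum_{m\text{ absent}}(\rho_m)_++\Big(\sum_{m\text{ present}}c_m-1\Big). \tag{4}
$$
The last bracket is $0$ on legs. It is at least $g-1$ on switches, because the next leader is present. Therefore
$$
\Lambda=\int_0^\infty(P_+-\theta),\qquad P_+-\theta\ge0. \tag{5}
$$
Cooperation gives $\Lambda\le G+\sum_m\epsilon_m$. For $s>0$, (4) and (5) then bound both $N$ and $L$. By compactness, the maximum in (3) is attained whenever $s>0$ and the problem is feasible.

**Proposition 3.1 (Cooperation protects coalitions).** *For every cooperative schedule and every $B$,*
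$$
\sum_{m\in B}V_m\ge G(B)-\Lambda-\sum_{m\in B}\epsilon_m .
$$

*Proof.* Choose $D_B\in[0,L^*]$ with $G(B)=\int_0^{D_B}(\sum_{m\in B}(\rho_m)_+-1)$. The members of $B$ gain at a combined rate of at least
$$
\theta-\sum_{m\notin B}(\rho_m)_+=\Big(\sum_{m\in B}(\rho_m)_+-1\Big)-(P-\theta).
$$
By (5), they gain at least $G(B)-\Lambda$ on $[0,D_B]$. Afterward, member $m$ loses at most $\epsilon_m$. □

The *core* consists of the vectors $v$ with $\sum_mv_m=G$ and $\sum_{m\in B}v_m\ge G(B)$ for all $B$. By Proposition 3.1, only divisions of $G$ that lie in the core can be approached as the tolerances vanish.

### 3.2 Properties of optimal schedules for pairs

In this subsection and in Section 4, we take $n=2$ and $s>0$, and assume that (3) is feasible. Both $\rho_m$ are then positive on $[0,L^*]$.

**Lemma 3.2 (Changing the end and deleting intervals).** *Consider a cooperative schedule with gains $V_1,V_2$.*

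*(i) Truncate or prolong the schedule to a point $L'$, continuing its slacks by $y_m'=c_m-\rho_m$. If $y_m\ge0$ on $[0,L']$ and $y_m(L')\le\epsilon_m$ for both $m$, then the new schedule is cooperative, with gains $V_m+\epsilon_m-y_m(L')$.*

*(ii) Delete an interval of positive length on which $\rho_m<c_m$ for both $m$, and move the remainder earlier. The new schedule is cooperative and both gains increase strictly.*

*Proof.* In (i), the new slack is $y_m+\epsilon_m-y_m(L')$. In (ii), the deletion removes a negative part of the integrals in (1). The shift can only increase the rest, because $\rho_m$ decreases. □

Among the optimal schedules, first maximize $V_1$, then minimize $N$, and then minimize $\sum_kD_k$. This is possible by compactness, and we call the result *reduced*. No cooperative schedule weakly improves both gains of a reduced schedule while strictly improving one of them or using fewer legs.

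Call switch $k$ *tight* if the follower on leg $k$ has zero slack at $D_k$. The next proof runs the exchange argument of Richert and Cortés [2013, Theorem 5.1] in the opposite direction.

**Proposition 3.3 (Switches are tight).** *In a reduced schedule, each leg $k\ge2$ has positive length and its follower $m$ satisfies $\rho_m(D_k)\ge0$. Switches $3,\dots,N-1$ are tight. If $N\ge3$ and $\ell_1>0$, so is switch $2$.*

*Proof.* If $\ell_k=0$ for some $k\ge2$, delete the switches adjacent to leg $k$. If its follower has $\rho_m(D_k)<0$, delete a short final part of leg $k$. By Lemma 3.2(ii), either case contradicts optimality.

Now let $2\le k\le N-1$ and $\ell_{k-1}>0$, and suppose the follower $m$ on leg $k$ has $y_m(D_k)>0$. Shorten leg $k-1$ and lengthen leg $k+1$ by a small $\eta>0$. This preserves both gains, and it preserves both slacks outside $[D_{k-1}-\eta,D_k+s]$.

The load of the other UAV moves earlier, so its slack does not decrease, by (2). On the old leg $k$ we had $y_m\ge y_m(D_k)>0$, so $y_m>0$ on the new leg $k$ if $\eta$ is small. On the rest of the affected interval $y_m$ increases. The new schedule is therefore cooperative and has a smaller $\sum_kD_k$, a contradiction. □

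## 4 Optimal number of switches for formation pairs

We first find the position beyond which two further switches no longer pay for themselves. We then count legs backward from that position.

### 4.1 The break-even point

Let $\{a,b\}=\{1,2\}$. A *round* starts at a position $p\ge0$ with $y_a=t\ge0$ and $y_b=\epsilon_b$. The slacks evolve by $y_m'=c_m-\rho_m$ through the following phases:

1. $a$ leads until $y_b=0$, and the UAVs switch.
2. $b$ leads until $y_a=0$, and the UAVs switch.
3. $a$ leads until $y_b\le\epsilon_b$, possibly for zero distance.

The slacks stay nonnegative throughout. Let $E_a(p,t)$ be the final value of $y_a-\epsilon_a$, or $+\infty$ if some phase never ends.

**Lemma 4.1 (Later rounds are worse).** *The function $E_a$ is nondecreasing in both arguments, and strictly increasing in $p$ where it is finite. Moreover, $E_a(p,\epsilon_a)>0$ for $p\ge L^*$.*

*Proof.* Compare two rounds, the second of which terminates. Suppose that at the start of some leg or switch, the position and both slacks of the first round are at most those of the second. We show that this persists.

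A switch starting at $D$ adds $\int_D^{D+s}(g_m-\rho_m)$ to $y_m$, and this is strictly increasing in $D$. On a leg, the follower in the first round starts no higher and has a derivative no larger. It therefore reaches its stopping level no later, and it ends no higher. The leader's slack grows by the integral of the positive increasing function $1-\rho_m$, over an interval that is no later and no longer.

This proves monotonicity. If the first round starts strictly earlier, so does its second switch. That makes its $y_a$ strictly smaller, and the last leg preserves the strict inequality.

Beyond $L^*$ we have $\rho_1+\rho_2\le1$, so a round strictly increases $y_1+y_2$. Since it ends with $y_b\le\epsilon_b$, the last claim follows. □

Define the *break-even point*
$$
p_a=\sup\big(\{0\}\cup\{p\ge0:E_a(p,\epsilon_a)\le0\}\big)\in[0,L^*].
$$
It does not depend on the demand. It is the point where a monotone function changes sign, and each evaluation of that function requires at most three quadratic equations.

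### 4.2 Counting legs backward

A *stage* is a switch together with the leg that follows it. On a stage $[d',d]$ with leader $l$ and follower $\bar l$, equation (2) gives
$$
y_l(d')=y_l(d)-(g_l-1)s-\int_{d'}^d(1-\rho_l),\qquad
y_{\bar l}(d')=y_{\bar l}(d)-g_{\bar l}s+\int_{d'}^d\rho_{\bar l}. \tag{6}
$$
A *state* is a position together with a pair of slacks. We say that $(d,y)$ *dominates* $(D,Y)$ if $d\le D$ and $y\ge Y$ componentwise.

**Lemma 4.2 (Backward comparison).** *Let $[d',d]\subseteq[0,L^*]$ and $[D',D]$ be stages with the same leader $l$, and with slacks $y$ and $Y$ satisfying (6). Suppose that $(d,y(d))$ dominates $(D,Y(D))$ and that $y_l(d')=0\le Y_l(D')$. Then $d'\le D'$ and $y_{\bar l}(d')\ge Y_{\bar l}(D')$. In particular, domination holds at the left ends if $Y_l(D')=0$.*

*Proof.* By (6), $\int_{d'}^d(1-\rho_l)\ge\int_{D'}^D(1-\rho_l)$. The integrand is positive and increasing, and $d\le D$, so $d-d'\ge D-D'$. Since $\rho_{\bar l}$ is decreasing and is positive on $[d',d]$, we get $\int_{d'}^d\rho_{\bar l}\ge\int_{D'}^D\rho_{\bar l}$. Now apply (6) again. □

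**Algorithm 1** The BACKWARD COUNT ALGORITHM

**Input:** $a\in\{1,2\}$. Set $d:=p_a$, $y:=(\epsilon_1,\epsilon_2)$, $l:=a$, $J:=0$, and repeat:

1. If $l=1$ and $y_1-\int_0^d(1-\rho_1)\ge\epsilon_1+v_1$, **return** $J$.
2. Solve $\int_{d'}^d(1-\rho_l)=y_l-(g_l-1)s$ for $d'\in[0,d-s]$. If there is no solution, **return** $J$.
3. Update $y$ by (6), and set $d:=d'$, $l:=\bar l$, $J:=J+1$.

We call one execution of line 3 a *step* and denote the output by $J_a$. Each step lowers $d$ by at least $s$, so the algorithm terminates. The equation in line 2 has the form $f_l(d')=\text{const}-d'$ and becomes linear after squaring.

**Theorem 4.3 (Six candidates suffice).** *Let $n=2$ and $s>0$, and suppose (3) is feasible. Then some optimal schedule, with last leader $a$ and $N$ legs, satisfies*
$$
J_a+1\le N\le J_a+5 .
$$
*Hence it suffices to solve (3) with $N$ fixed at each odd integer in $[J_1+1,J_1+5]$ and each even integer in $[J_2+1,J_2+5]$. These are at most six values, and they are the same for all demands $v_1>(g_1-1)s-\epsilon_1$.*

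*Proof.* Take a reduced schedule with last leader $a$, and let $b$ be the other UAV. Write $S(D)=(D,y(D))$ for its states, and $R_j$ for the state of the algorithm after $j$ steps.

*The schedule ends at or after $p_a$.* If $L<p_a$, then $E_a(L,\epsilon_a)<0$ by Lemma 4.1. By Lemma 3.2(i), appending a round increases $V_a$ without decreasing $V_b$. This is impossible, so $R_0$ dominates $S(D_N)$. By Lemma 4.2 and induction,
$$
R_j\text{ dominates }S(D_{N-j}) \tag{7}
$$
whenever $R_j$ exists and switches $N-j,\dots,N-1$ are tight.

*Lower bound on $N$.* Suppose the algorithm makes $N-1$ steps. We show that it then stops.

Assume first that all switches after the first are tight. By (7), followed by Lemma 4.2 if $N\ge2$, the state $R_{N-1}=(d,\hat y)$ has $d\le D_1$ and $\hat y_1\ge y_1(D_1)$. At this point $l=1$, and
$$
\hat y_1-\int_0^d(1-\rho_1)\ge y_1(0)\ge\epsilon_1+v_1 .
$$
So line 1 stops the algorithm.

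Otherwise, Proposition 3.3 gives $N\ge3$ and $D_1=0$. Apply (7) with $j=N-3$, and then Lemma 4.2. The state $R_{N-2}$ has position at most $D_2$ and second slack at least $y_2(D_2)$. The position estimate in the proof of Lemma 4.2 uses only the positions and the leader's slack. It therefore shows that $R_{N-1}$ has position at most $D_1=0$, and no further step is possible. In both cases $J_a\le N-1$.

*The third leg from the end starts before $p_a$.* The upper bound is trivial for $N\le5$, so let $N\ge6$. Tightness gives $y_a(D_{N-3})=0$. Hence $y_b(D_{N-3})>\epsilon_b$, since otherwise Lemma 3.2(i) would let us stop there with fewer legs and no smaller gains.

The slack $y_b$ rises during switch $N-3$ and falls to $0$ on leg $N-2$. So $y_b(p)=\epsilon_b$ at some point $p$ of that leg. The same truncation argument gives $y_a(p)>\epsilon_a$.

By Proposition 3.3, the last two switches are tight and the follower's slack decreases strictly on each of the last three legs. The schedule on $[p,L]$ is thus exactly a round, and $E_a(p,y_a(p))=0$. Lemma 4.1 gives $E_a(p,\epsilon_a)\le0$, so $p\le p_a$. Consequently $S(p)$ dominates $R_0$.

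*Upper bound on $N$.* Put $Q_0=p$ and $Q_j=D_{N-2-j}$ for $j\ge1$. We prove by induction that, for $j\le N-5$, the state $R_j$ exists and is dominated by $S(Q_j)$. Assume this for some $j\le N-6$, and write $R_j=(d,\hat y)$.

Suppose line 1 stops the algorithm. Then UAV 1 leads leg $N-2-j$, and domination gives
$$
y_1(Q_j)-\int_0^{Q_j}(1-\rho_1)\ge\epsilon_1+v_1\ge0 .
$$
Let UAV 1 lead on all of $[0,Q_j]$. Its slack is then increasing on this interval, with initial value at least $\epsilon_1+v_1$. The load of UAV 2 decreases, and strictly so on the removed switches. The new schedule is feasible and has a larger $V_2$, a contradiction.

Next, put $t=\hat y_l-(g_l-1)s$. By (7) and (6), $t\ge\int_{d-s}^d(1-\rho_l)$. Switch $N-3-j$ is tight, so domination by $S(Q_j)$ gives
$$
t\le\int_{Q_{j+1}}^{Q_j}(1-\rho_l)\le\int_0^d(1-\rho_l).
$$
Hence line 2 has a solution, and $R_{j+1}$ exists. Lemma 4.2 applies to the stage $[Q_{j+1},Q_j]\subseteq[0,L^*]$ and completes the induction. Thus $J_a\ge N-5$.

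Finally, $a=1$ exactly when $N$ is odd. If $\epsilon_1+v_1>(g_1-1)s$, then the condition in line 1 implies that line 2 has no solution. In that case $J_a$ does not depend on $v_1$. □

**Remark 4.4 (Comparison with binary search).** The bound $4\lceil\log_2N^*\rceil$ of Richert and Cortés exceeds six as soon as $N^*\ge3$. Like theirs, our count treats the continuous subproblems as solved exactly. The additional work consists of two scalar searches, whose evaluation cost does not depend on $N$, and $J_1+J_2$ closed-form steps. •

## 5 Optimal schedules for formations of any size

We now let $n\ge2$ and $s\ge0$, and put $v_n=G-\sum_{m<n}v_m$. Every feasible schedule satisfies $0\le\Lambda\le v_n-V_n$. We make two assumptions.

**(A1)** $\rho_m(L^*)\ne0$ for all $m$.

**(A2)** $\sum_{m\in B}v_m>G(B)$ for every nonempty proper subset $B$.

For pairs, (A1) always holds and (A2) reads $0<v_1<G$. In general, (A2) is the strict form of the necessary condition in Proposition 3.1. It holds, for example, for $v_m=\int_0^{L^*}(\rho_m)_+P/(P+1)$.

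Call $m$ *active* if $r_m:=\rho_m(L^*)>0$, and let $A$ be the set of active UAVs. The entries of $r=(r_m)_{m\in A}$ sum to $1$, so $|A|\ge2$. Define
$$
\kappa=-\sum_{m\in A}\rho_m'(L^*),\qquad \epsilon=\sum_{m\in A}\epsilon_m,\qquad \sigma=s\Big(\sum_{m\in A}g_m-1\Big).
$$
We fix the targets, fuel rates and demands, and consider any sequence of parameters with
$$
\epsilon>0,\qquad \max_m\epsilon_m\to0,\qquad s/\epsilon\to0. \tag{8}
$$

### 5.1 The cheapest rotation of the lead

Near $L^*$, and read backward, the slacks of the active UAVs move with velocity close to $r-e_m$ while $m$ leads. Here $e_m$ is a coordinate vector. An *ideal path* is a polygonal path in $\mathbb R^A$ each of whose pieces has one of these velocities. Such a path preserves the sum of the coordinates. Let $\Delta$ be the unit simplex in $\mathbb R^A$, and define
$$
\nu=\inf\Big\{\frac{\text{number of pieces}}{\text{duration}}:\ \text{closed ideal paths in }\Delta\Big\},\qquad \mu=\nu\sqrt{2/\kappa}.
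$$

**Lemma 5.1 (Bounds on the rotation constant).** *With $h_m=\sqrt{r_m(1-r_m)}$ and sums taken over $A$,*
$$
\tfrac12\Big(\sum h_m\Big)^2\le\nu\le\min\Big\{\Big(\sum h_m\Big)^2,\ \tfrac{|A|}2\sum h_m^2\Big\}.
$$
*In particular, $\nu=2\prod_{m\in A}r_m$ if $|A|=2$, and $\nu=(|A|-1)/2$ if the entries of $r$ are equal.*

The proof is in the Appendix.

### 5.2 A reference curve for the total slack

For $D\le L^*$ we use the coordinate $\xi(D)=(\int_D^{L^*}P)^{1/2}$. By (A1), $P$ is smooth near $L^*$ with $P'(L^*)=-\kappa$. Hence $-\xi'(D)=\sqrt{\kappa/2}+O(L^*-D)$ near $L^*$.

For $\alpha\ge0$, let $\Theta(\alpha)$ be the first positive zero of the solution of
$$
\varphi''(t)=(\alpha^2-1+2\alpha t)\varphi(t),\qquad\varphi(0)=1,\quad\varphi'(0)=-\alpha. \tag{9}
$$
The next lemma shows that this zero exists. We have $\Theta(0)=\pi/2$. For $\alpha>0$, (9) is Airy's equation after an affine change of variable.

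Given $\hat\epsilon,\hat\mu>0$, set $\xi_0=\sigma\hat\mu/(2\hat\epsilon)$. Define $\omega$, $K$ and $\hat\Lambda$ by
$$
\omega'=2\xi-\frac{\sigma\hat\mu}{\omega},\quad\omega(\xi_0)=\hat\epsilon,\qquad K(\xi)=\hat\mu\int_\xi^\infty\frac{dt}{\omega(t)},\qquad\hat\Lambda=\xi_0^2+\sigma K(\xi_0).
$$
We will compare these with the total slack, the number of switches and the loss, respectively.

**Lemma 5.2 (Properties of the reference curve).** *The function $\omega$ exists on $[0,\infty)$, and the following hold.*

(R1) *$\omega>\hat\epsilon$ except at $\xi_0$, and $|\omega'|\le2(\xi+\xi_0)$. For $\xi\ge\xi_0$, we have $(\xi-\xi_0)^2\le\omega-\hat\epsilon\le\xi^2-\xi_0^2$.*

(R2) *$\omega(\xi)=\hat\epsilon+\xi^2+\sigma K(\xi)-\hat\Lambda$.*

(R3) *With $\hat\alpha=\xi_0/\sqrt{\hat\epsilon}$, we have $K(\xi_0)=\hat\mu\Theta(\hat\alpha)/\sqrt{\hat\epsilon}$ and $\hat\Lambda=\hat\epsilon\hat\alpha(\hat\alpha+2\Theta(\hat\alpha))$. The function $\Theta$ is continuous, and $0<\Theta\le\pi/2$.*

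(R4) *Multiplying $\hat\epsilon$ and $\hat\mu$ by factors that tend to $1$ multiplies $\hat\Lambda$ by a factor that tends to $1$, uniformly in $\hat\epsilon,\hat\mu,\sigma>0$.*

*Proof.* The equation reads $(\omega-\hat\epsilon)'=2(\xi-\xi_0)+2\xi_0(\omega-\hat\epsilon)/\omega$. Hence
$$
\omega(\xi)-\hat\epsilon=\int_{\xi_0}^\xi2(t-\xi_0)\exp\Big(\int_t^\xi\frac{2\xi_0}{\omega}\Big)dt .
$$
Together with $\omega'\le2\xi$, this gives (R1) and global existence. Differentiation gives (R2).

Put $X=\xi/\sqrt{\hat\epsilon}$ and $t=\sqrt{\hat\epsilon}\int_{\xi_0}^\xi1/\omega$. By (R2),
$$
dX/dt=1+X^2-\hat\alpha^2-2\hat\alpha t .
$$
So $\varphi=\exp(-\int_0^tX)$ solves (9) with $\alpha=\hat\alpha$. It is positive for $t<t_\infty:=\sqrt{\hat\epsilon}K(\xi_0)/\hat\mu$, and $t_\infty\le\pi/2$ by (R1). Since $-\varphi'/\varphi=X$ tends to infinity at $t_\infty$, this point is the first zero of $\varphi$. The zero is simple, so it depends continuously on $\hat\alpha$. This proves (R3).

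Property (R4) follows because $\alpha+2\Theta(\alpha)$ is continuous and positive on $[0,\infty)$, and is asymptotic to $\alpha$ at infinity. □

Below, $\hat\mu$ is fixed and $\hat\epsilon/\epsilon\le1$ is bounded away from zero. Thus $\xi_0\to0$ and $s/\hat\epsilon\to0$. After choosing the other auxiliary constants, we fix a small $\delta>0$ and work in $Z=[L^*-2\delta,L^*]$. We take $\delta$ so small that $P<\min_Ar_m$ on $Z$, and that $\rho_m(L^*-3\delta)<0<\rho_m(\delta)$ for inactive $m$. All assertions are meant to hold far enough along the sequence (8). Constants in $O(1)$ and $O(s)$ may depend on $\delta$, while those in $O(\delta)$ and $O(\delta^2)$ do not.

We need two estimates. For fixed $M>0$ and $D\in[L^*-\delta,L^*]$, let $D'=D-M\omega(\xi(D))$. By (R1), $\omega=O(\delta^2)$ and $\omega'=O(\delta)$ on $\xi(Z)$. So $D'\in Z$, and $\omega\circ\xi$ varies by a factor $1+O(\delta)$ on $[D',D]$. It follows that
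$$
K(\xi(D))-K(\xi(D'))=\nu M\hat\mu/\mu+O(\delta). \tag{10}
$$

Next, consider a stretch of $Z$ of length $h$ that meets $k$ switches, and on which exactly the active UAVs are present. Read backward, their slacks have derivatives $\rho_m-c_m$. These are bounded, and on legs they are within $O(\delta)$ of the ideal velocities. In the maximum norm, the slack vector therefore stays within
$$
C(\delta h+ks) \tag{11}
$$
of the ideal path with the same starting point and the same legs. Here $C$ depends only on the fixed data. This holds whether the switch lengths are omitted from the ideal path or added to adjacent pieces.

We write $w=\sum_{m\in A}y_m$ for the total slack of the active UAVs.

### 5.3 Matching bounds

For a schedule, let $T=\min\{L^*,\min_{m\in A}L_m\}$ and $\xi_T=\xi(T)$. Let $k$ be the number of switches completed by $T$, and put $k'=N-1-k$.

**Proposition 5.3 (Lower bound).** *Assume (A1) and (8), and consider cooperative schedules with $\Lambda\to0$. Then*
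$$
\Lambda\ge\xi_T^2+\sigma k+(g-1)sk'. \tag{12}
$$
*Fix $0<\hat\mu<\mu$ and $\lambda\in(0,1]$, and let $\hat\epsilon=\lambda\epsilon$. If $\omega(\xi_T)\ge\epsilon$, which is automatic for $\lambda=1$, then*
$$
k\ge K(\xi_T)-O(1),\qquad\Lambda-\epsilon\ge\hat\Lambda-\hat\epsilon-O(s). \tag{13}
$$

*Proof.* On $(T,L^*)$, either the formation has ended or some active UAV is absent. By (4), $P-\theta\ge\min\{P,\min_Ar_m\}$ there. So $\Lambda\to0$ forces $T\to L^*$, and then $\theta\le0$ beyond $T$.

On switches beyond $T$, (4) improves this to $\theta\le1-g$. Before $T$, we have $P-\theta\ge g-1$ on switches, and each completed switch contributes at least $\sigma$ to (5). Adding these contributions gives (12).

An inactive UAV exits before $L^*-2\delta$, since otherwise
$$
y_m(L^*-3\delta)\le\epsilon_m+\delta\rho_m(L^*-3\delta)<0 .
$$
Hence $w(D)=\epsilon+\int_D^\infty\theta$ for $D\in[L^*-2\delta,T]$. In particular, $w(T)\le\epsilon\le\omega(\xi_T)$.

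Choose $\eta>0$ with $(1+2n\eta)^{-1}>\hat\mu/\mu$. Let $M_1$ be the constant of Lemma A.1 for $\eta/(1+2n\eta)$. Choose $M$ with
$$
\frac{\nu M}{1+2n\eta}-M_1-2\ge\nu M\hat\mu/\mu .
$$
Take $\delta$ so small that the error in (10) is at most $1$ and $C\delta M\le\eta/2$.

Suppose that $D\in[L^*-\delta,T]$ and $w(D)\le\bar w:=\omega(\xi(D))$. Put $D'=D-M\bar w$, and let $k_D$ count the switches contained in $(D',D)$. We claim that
$$
k_D\ge\nu M\hat\mu/\mu+1\ge K(\xi(D))-K(\xi(D')). \tag{14}
$$
The second inequality follows from (10). For the first, we may assume $k_D\le\nu M$. At most $k_D+1$ legs and $k_D+2$ switches meet $(D',D)$. By (11) and $s/\bar w\to0$, the slack vector stays within $\eta\bar w$ of an ideal path with duration $M\bar w$ and at most $k_D+1$ pieces.

The coordinates of this path are at least $-\eta\bar w$, and their sum is at most $\bar w$. Translate the path by a vector with entries at least $2\eta\bar w$, chosen so that the sum becomes $(1+2n\eta)\bar w$. Rescale it into $\Delta$ and close it with Lemma A.1. The definition of $\nu$ gives $k_D+1+M_1\ge\nu M/(1+2n\eta)$, which proves (14).

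By (14) and (R2),
$$
w(D')\le w(D)+\xi(D')^2-\xi(D)^2-\sigma k_D\le\omega(\xi(D')).
$$
We can therefore iterate, starting at $T$. Each interval has length at least $M\hat\epsilon$, so we reach a point $D_e\in[L^*-2\delta,L^*-\delta)$. By (R1), $K(\xi(D_e))=O(1)$. Summing (14) gives the first part of (13). Finally, (5) and (R2) give
$$
\Lambda\ge\xi(D_e)^2-w(D_e)+\epsilon\ge\hat\Lambda-\hat\epsilon+\epsilon-\sigma K(\xi(D_e)),
$$
which is the second part. □

**Proposition 5.4 (Construction).** *Assume (A1), (A2) and (8), and fix $\hat\mu>\mu$. For some $\hat\epsilon=\epsilon-O(s)$, there is a feasible schedule with*
$$
v_n-V_n\le\hat\Lambda+O(s),\qquad N\le K(\xi_0)+O(1).
$$

*Proof.* Choose a closed ideal path with $q$ pieces of positive duration and total duration $\tau$, such that $q<\nu\tau\hat\mu/\mu$. After shrinking it slightly toward the barycenter, we may assume that it lies in the relative interior of $\Delta$. Let $z$ be its base point. Since the path is closed, each $m\in A$ leads for a total time $r_m\tau>0$.

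Choose $\eta>0$ smaller than every piece duration, and such that $(n+2)\eta$ is smaller than every coordinate along the path. Let $M_0$ be the constant of Lemma A.1 for $\eta$, and set $\hat\epsilon=\epsilon-\sigma M_0$.

*The final part.* All active UAVs exit at the point $L$ with $\xi(L)=\xi_0$. We build the schedule backward from $L$, with only the active UAVs present. Each ideal piece is flown as a leg of the same length, preceded by a switch.

First fly the path of Lemma A.1 from $(\epsilon_m/\epsilon)_{m\in A}$ to $z$, scaled by $\epsilon$. On its first piece the slacks are at least the ideal ones, because $\rho_m\ge r_m$. Afterward the ideal coordinates are at least $\epsilon/M_0$, while the error (11) is $(O(\delta)+o(1))\epsilon$. So the slacks stay nonnegative if $\delta$ is small.

At the point reached, $w\ge\epsilon+\xi^2-\xi_0^2-\sigma M_0$. By (R1) and (11), for small $\delta$ we then have
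$$
w\ge\omega(\xi),\qquad\|y-wz\|_\infty\le\eta w. \tag{15}
$$

As long as the current position $D$ is at least $L^*-\delta$, add the following block. Let $\zeta=y-wz$, whose entries sum to zero. Scale the closed path by $w$, and for each $m\in A$ add $\zeta_m$ to the duration of one piece led by $m$. The durations stay positive and their sum stays $\tau w$. The ideal displacement is $\sum_m\zeta_m(r-e_m)=-\zeta$, so the ideal path ends at $wz$.

This ideal path is within $(n+1)\eta w$ of the scaled closed path, so its coordinates exceed $\eta w$. The block lies in $Z$, since $w\le\epsilon+\xi^2=O(\delta^2)$. By (11), the actual slacks deviate from the ideal ones by $(O(\delta)+o(1))w$. For small $\delta$ they stay positive, and the second part of (15) is restored.

The block has $q$ switches and length at least $\tau\omega(\xi(D))$. By (10) with $M=\tau$, the function $K$ drops by at least $q$ across it. The change in $w$ is the change in $\xi^2$ minus $\sigma q$, so (R2) restores the first part of (15).

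We stop at a point $D_e\in[L^*-2\delta,L^*-\delta)$, after $k_e\le K(\xi_0)+M_0$ switches. Put
$$
\Lambda_e=\xi_0^2+\sigma k_e\le\hat\Lambda+O(s),
$$
which tends to zero by (R3). The gains $t_m=y_m(D_e)-\epsilon_m$ of the active UAVs on $[D_e,L]$ are $O(\delta^2)$, and they sum to $\xi(D_e)^2-\Lambda_e$. By (15) and (R1), each $y_m(D_e)$ is bounded below by a positive constant depending on $\delta$.

*A fractional plan for the initial part.* For inactive $m$, let $Z_m$ be the zero of $\rho_m$. This UAV will not lead after $Z_m-\delta$, and provisionally it exits at $Z_m$. Put $t_m=\int_{Z_m-\delta}^{Z_m}\rho_m>0$. Let $\tilde\rho_m$ equal $\rho_m$ on $[0,Z_m-\delta]$ and zero afterward. For active $m$, let $\tilde\rho_m=\rho_m$. Define
$$
\tilde G(B)=\int_0^{D_e}\Big(\sum_{m\in B}\tilde\rho_m-1\Big)_+=G(B)+O(\delta).
$$
Since $\sum_m\tilde\rho_m\ge1$ on $[0,D_e]$, we have $\tilde G(\{1,\dots,n\})=G-\sum_mt_m-\Lambda_e$.

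For a constant $C_1$ specified below, set
$$
\tilde v_m=v_m-t_m+C_1s\quad(m<n),\qquad\tilde v_n=v_n-t_n-\Lambda_e-(n-1)C_1s .
$$
By (A2), $\tilde v$ lies in the core of $\tilde G$ if $\delta$ is small.

The function $\tilde G$ is supermodular, because its integrand is a convex function of a sum of nonnegative terms. By Shapley [1971], the core of a supermodular game is the convex hull of its marginal vectors. The marginal vector of an ordering gives $m$ the amount $\tilde G(B\cup\{m\})-\tilde G(B)$, where $B$ is the set of its predecessors.

The integrand of this difference lies in $[0,\tilde\rho_m]$, and these integrands sum to $\sum_m\tilde\rho_m-1$. Taking a convex combination, we obtain functions $\psi_m$ with the same two properties and with $\int_0^{D_e}\psi_m=\tilde v_m$.

The shares $\chi_m=\tilde\rho_m-\psi_m$ are nonnegative and sum to $1$. With loads $\chi_m$ on $[0,D_e]$, UAV $m$ gains $\tilde v_m+t_m$ in total. Since $\psi_m\ge0$, its slack is at least some constant $c=c(\delta)>0$. This holds on $[0,D_e]$ if $m$ is active, and on $[0,Z_m-\delta]$ otherwise.

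*Realizing the plan.* Cut $[0,D_e]$ into $O(1)$ cells whose lengths are bounded away from zero and are at most $c/2$. Include the points $Z_m-\delta$ among the endpoints. In each cell, let the UAVs with $\int\chi_m>0$ lead in turn, each for that distance. This changes each slack by at most $c/2$ and changes no gain.

Now shrink the legs in each cell proportionally to make room for the switches. For pairs, add an initial leg of length zero if UAV 1 does not already lead first. Each cell contains $O(1)$ leg endpoints, and each moves by $O(s)$. So all gains and slacks change by at most $C_1s$, where $C_1$ depends only on $n$, the $g_m$ and the bound on the number of cells.

Finally, let each inactive $m$ exit where its accumulated gain is largest on $[Z_m-\delta,Z_m]$. This makes its slack nonnegative from $Z_m-\delta$ on. It lowers neither its gain nor its earlier slack.

The resulting schedule is cooperative and meets the demands. It satisfies $v_n-V_n\le\Lambda_e+nC_1s$ and $N\le k_e+O(1)$. □

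### 5.4 Optimal value and optimal number of switches

Define
$$
\alpha=\frac{\mu\sigma}{2\epsilon^{3/2}},\qquad N_0=\frac{\mu\,\Theta(\alpha)}{\sqrt\epsilon},\qquad\Lambda_0=\frac{\mu^2\sigma^2}{4\epsilon^2}+\sigma N_0 .
$$
These are the values of $\hat\alpha$, $K(\xi_0)$ and $\hat\Lambda$ for $(\hat\epsilon,\hat\mu)=(\epsilon,\mu)$.

**Theorem 5.5 (Sharp asymptotics).** *Fix $n\ge2$, the targets, the fuel rates and the demands, and assume (A1) and (A2). Along any sequence satisfying (8), problem (3) is eventually feasible and the following hold.*

*(i) If $s>0$, then $V_n^*=v_n-(1+o(1))\Lambda_0$.*

*(ii) If $s>0$ and $\alpha$ is bounded, then every optimal schedule has $(1+o(1))N_0$ legs.*

*(iii) If $s=0$, then eventually $V_n^*=v_n$. The least number of legs in an optimal schedule is $(1+o(1))\pi\mu/(2\sqrt\epsilon)$.*

*Proof.* Feasibility follows from Proposition 5.4. By (8), $\Lambda_0\to0$. By (R1),
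$$
N_0\ge\mu\int_{\mu\sigma/(2\epsilon)}^\infty\frac{dt}{\epsilon+t^2}\to\infty .
$$
In particular, $s=o(\Lambda_0)$ when $s>0$.

(i) Apply Proposition 5.4 and (R4), and let $\hat\mu\downarrow\mu$. This gives $v_n-V_n^*\le(1+o(1))\Lambda_0$. Optimal schedules therefore have $\Lambda\to0$. Now apply (13) with $\lambda=1$, and let $\hat\mu\uparrow\mu$. This gives $v_n-V_n^*\ge\Lambda\ge(1-o(1))\Lambda_0$.

(iii) For $s=0$, Proposition 5.4 attains $v_n$ with at most $\pi\hat\mu/(2\sqrt\epsilon)+O(1)$ legs, for any $\hat\mu>\mu$. An optimal schedule has $\Lambda=0$, so $\xi_T=0$ by (12). Then (13) gives $N\ge\pi\hat\mu/(2\sqrt\epsilon)-O(1)$ for any $\hat\mu<\mu$.

(ii) Take any optimal schedules and put $X_T=\xi_T/\sqrt\epsilon$. By (12) and (i),
$$
X_T^2\le(1+o(1))\,\alpha(\alpha+2\Theta(\alpha)).
$$
It suffices to treat subsequences along which $\alpha\to\alpha_*$ and $X_T\to X_*$. We claim that $X_*=\alpha_*$. This is clear if $\alpha_*=0$, so suppose that $\alpha_*>0$ and $X_*\ne\alpha_*$.

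Let $W_{\lambda,\beta}$ solve $W'=2X-\beta/W$ with $W(\beta/(2\lambda))=\lambda$. For $\hat\epsilon=\lambda\epsilon$ and $\beta=2\alpha\hat\mu/\mu$, we have $W_{\lambda,\beta}(X)=\omega(\sqrt\epsilon X)/\epsilon$. By (R2) and (R3),
$$
I(\lambda,\beta):=\lim_{X\to\infty}\big(X^2-W_{\lambda,\beta}(X)\big)=(\hat\Lambda-\hat\epsilon)/\epsilon
$$
is continuous. Put $\beta_*=2\alpha_*$. By (R1), $W_{1,\beta_*}(X_*)>1$. So we can fix $\lambda<1$ with $W_{\lambda,\beta_*}(X_*)>1$.

The functions $W_{\lambda,\beta_*}$ and $W_{1,\beta_*}$ solve the same equation, so they do not cross. Comparing their minima gives $W_{\lambda,\beta_*}<W_{1,\beta_*}$. The equation then shows that the gap between them increases, whence $I(\lambda,\beta_*)>I(1,\beta_*)$.

For $\hat\mu<\mu$ close to $\mu$ and $\beta'=\beta_*\hat\mu/\mu$, we still have $W_{\lambda,\beta'}(X_*)>1$ and $I(\lambda,\beta')>I(1,\beta_*)$. Thus (13) applies and yields $\liminf(\Lambda-\epsilon)/\epsilon>I(1,\beta_*)$. This contradicts (i) and proves the claim.

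Now use (13) with $\lambda=1$. Since $|K(\xi_T)-K(\xi_0)|\le\hat\mu|\xi_T-\xi_0|/\epsilon$, letting $\hat\mu\uparrow\mu$ gives $k\ge(1-o(1))N_0$.

For the reverse inequality, divide (12) by $\sigma N_0=2\epsilon\alpha\Theta(\alpha)$ and use (i):
$$
\frac{k+(g-1)(s/\sigma)k'}{N_0}\le1+o(1)+\frac{\alpha^2-X_T^2}{2\alpha\Theta(\alpha)} .
$$
The last term tends to zero if $\alpha_*>0$. If $\alpha_*=0$, it is at most $\alpha/(2\Theta(\alpha))\to0$. Since $s/\sigma$ is a positive constant, we conclude that $k\sim N_0$ and $k'=o(N_0)$. □

**Remark 5.6 (Two regimes).** For pairs, $\mu=2r_1r_2\sqrt{2/\kappa}$. For every $n$, the loss is asymptotic to $\pi\mu\sigma/(2\sqrt\epsilon)$ when $\sigma\ll\epsilon^{3/2}$. It is asymptotic to $\mu^2\sigma^2/(4\epsilon^2)$ when $\epsilon^{3/2}\ll\sigma\ll\epsilon$. In our construction, the loss comes mainly from maneuvers in the first regime, and mainly from ending the formation early in the second. •

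**Remark 5.7 (The condition $s/\epsilon\to0$ is necessary).** Suppose the tolerances vanish, $s/\epsilon$ is bounded away from zero, and $x:=v_n-V_n^*\to0$. Eventually all gains are positive, so there is a switch and $x\ge(g-1)s$. Raise the tolerances of the active UAVs until $\epsilon=sx^{-1/4}$. This can only increase $V_n^*$, and (8) now holds. Theorem 5.5(i) then gives $x\ge c\sqrt x$ for some $c>0$, a contradiction. •

## 6 Conclusions

For pairs with costly switching, the search over the number of switches reduces to six candidates. For any fixed number of UAVs, under (A1), (A2) and (8), the optimal loss has a single leading-order formula. The same holds for the number of switches when $\sigma=O(\epsilon^{3/2})$.

Several questions remain open. We have not determined $\nu$ exactly for general $r$ with three or more active UAVs, nor the optimal number of switches when $\sigma\gg\epsilon^{3/2}$. Our asymptotic results do not cover demands on the boundary of the core or outside it. We also give no exact finite-parameter algorithm for $n\ge3$.

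## A Appendix

This appendix proves the two facts about ideal paths that Section 5 relies on.

**Lemma A.1 (Joining points of the simplex).** *For each $\eta>0$ there is a constant $M$ with the following property. Any point of $\Delta$ can be joined to any point of $\Delta$ whose coordinates are all at least $\eta$, by an ideal path in $\Delta$ with at most $M$ pieces and duration at most $M$. From the end of the first piece on, all coordinates are at least $1/M$.*

*Proof.* Let $r_{\min}=\min_Ar_m$. Some coordinate $m$ of the starting point is at least $1/n$. Move with velocity $r-e_m$ for time $1/(2n)$. All coordinates are then at least $r_{\min}/(2n)$. On the segment from this point to the target, they are at least $\eta_0=\min\{\eta,r_{\min}/(2n)\}$.

Split the segment into $\lceil2/(\eta_0r_{\min})\rceil$ equal displacements $d$, and put $t=\|d\|_\infty/r_{\min}\le\eta_0/2$. The durations $t_m=r_mt-d_m$ are nonnegative and sum to $t$. They satisfy $\sum_mt_m(r-e_m)=d$. So each displacement takes at most $n$ pieces, during which no coordinate moves by more than $\eta_0/2$. □

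*Proof of Lemma 5.1.* The argument adapts the buffer bounds and clearing policies of Perkins and Kumar [1989]. Put $H=\sum h_m$.

Consider a closed ideal path $z$ in $\Delta$ of duration $\tau$, in which $m$ leads $q_m$ pieces. These pieces have total duration $r_m\tau$. The $q_m$ cyclic gaps between them have total duration $(1-r_m)\tau$. Since $z_m\ge0$, its integral is at least $(1-r_m)t^2/2$ over a piece of duration $t$, and at least $r_mt^2/2$ over a gap of duration $t$. The Cauchy–Schwarz inequality gives $\int z_m\ge h_m^2\tau^2/(2q_m)$. Summing over $m$ and applying it again,
$$
\tau\ge\frac{\tau^2}2\sum_m\frac{h_m^2}{q_m}\ge\frac{\tau^2H^2}{2\sum_mq_m}.
$$
This proves the lower bound.

For the first upper bound, repeatedly choose $m$ with $z_m\ge h_m/H$ and let it lead until $z_m=0$. Each such piece lasts at least $h_m/((1-r_m)H)$. In a total duration $\tau$, UAV $m$ leads for at most $r_m\tau+1$, and hence for at most $h_mH\tau+O(1)$ pieces. The path thus has at most $H^2\tau+O(1)$ pieces. Shrink it slightly toward the barycenter and close it with Lemma A.1. Letting $\tau\to\infty$ and then letting the shrinkage vanish gives $\nu\le H^2$.

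For the second upper bound, let the active UAVs lead cyclically for durations $r_m\tau$. Position the path so that $z_m=0$ at the end of the piece led by $m$. Then $z_m\ge0$ and its mean is $h_m^2\tau/2$. The sum of the coordinates is constant, so it equals $1$ when $\tau=2/\sum h_m^2$. This gives $\nu\le\frac{|A|}2\sum h_m^2$.

The last bound equals the lower bound when all $h_m$ coincide, which covers both special cases. □
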